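\documentclass[a4paper,11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rw}{\rho_{\mathrm{weak}}}
\newcommand{\rs}{\rho_{\mathrm{strong}}}
\newcommand{\val}{\operatorname{val}}

\title{The Price of Strategy-Proofness for Group-Fair Social Choice\\ under Single-Peaked Preferences on Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much fairness must be given up to make a random social choice rule strategy-proof. Preferences are single-peaked on a connected graph, a model that includes the line and the unrestricted domain. Agents form disjoint groups. Each group selects a connected set of representatives, whose size may vary with its preferences, and is owed a quota of probability. The quota is owed on the whole set (weak fairness) or on a single member of it (strong fairness). We assume that each group, if alone, could be given one of its representatives by a strategy-proof deterministic rule, and we do not require unanimity. The \emph{price of strategy-proofness} is the worst-case factor by which feasible quotas must be reduced before a strategy-proof rule can meet them.

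We prove that this price is bounded on a class of graphs if and only if the class has bounded treewidth. On every graph of treewidth $w$, it lies between $(1-o(1))\ln w/\ln\ln w$ and $w+2$ for weak fairness, and between $(1-o(1))w/(e\ln w)$ and $(1+o(1))w$ for strong fairness. All four bounds are asymptotically sharp. On the unrestricted domain with $m$ alternatives, the two prices are asymptotic to $\ln m/\ln\ln m$ and $m/(e\ln m)$. The lower bounds rest on an extension of Gibbard's characterization of strategy-proof random rules to all $2$-connected graphs.
\end{abstract}

\section{Introduction}\label{sec:intro}
A random social choice rule turns the rankings of the agents into a lottery over the alternatives, which can also be read as a division of a public budget. A planner who reserves parts of this budget for groups of agents faces two obstacles. The promises may be inconsistent. They may also be consistent, while every rule that keeps them can be manipulated. This paper measures the second obstacle.

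\medskip\noindent{\bf Single-Peaked Domains.}
On the unrestricted domain, Gibbard \cite{gibbard77} showed that every strategy-proof random rule is a mixture of rules that consult only one agent and rules that choose between two fixed alternatives. Single-peakedness on a line admits many other rules \cite{moulin80,ehlers02}. Single-peakedness on a tree \cite{demange82}, and more generally on a graph, connects these two settings, since the complete graph imposes no restriction at all. Peters, Roy, and Sadhukhan \cite{prs21} characterized the unanimous and strategy-proof random rules on every connected graph. If the graph has no leaves, only random dictatorships survive. From that viewpoint, a cycle is no better than the unrestricted domain.

\medskip\noindent{\bf Fairness in Random Social Choice.}
Our fairness notions are those of Sreedurga, Sadhukhan, Roy, and Narahari \cite{ssrn22}. Each group selects representative alternatives and has a reservation quota. Weak fairness gives the quota to the representatives jointly, and strong fairness gives it to one of them. On the line, these authors characterize the fair rules among the unanimous, strategy-proof, and group-wise anonymous ones. They construct strongly fair rules in three special cases and leave trees and graphs open. Their characterizations test a given rule, but do not compare the quotas attainable with and without strategy-proofness.

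Bogomolnaia, Holzman, and Moulin \cite{bhm21} study feasible guarantees on the unrestricted domain when agents and alternatives are treated symmetrically and strategy-proofness is not imposed. Proportional guarantees have been combined with strategy-proofness for dichotomous preferences \cite{abm19} and for facility location \cite{alsw22}. Procaccia \cite{procaccia10} asks how well strategy-proof lotteries approximate score-based voting rules. We are not aware of earlier bounds on the loss for arbitrary feasible quotas.

\begin{example}\label{eg:issues}
Each of $n$ departments picks one of $k$ projects, so the alternatives are the vectors in $[k]^n$. Department $i$ is a single agent with an unrestricted preference. Its representatives are the alternatives that agree with its favorite in coordinate $i$. Letting every department set its own coordinate meets the quota $1$ for all of them. This rule is manipulable, because a department's best choice can depend on the choices of the others. By Lemma~\ref{lem:weakagent} below, every strategy-proof rule leaves some department with at most $1/n+1/k$ at some profile.
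\end{example}

\noindent{\bf Contributions.}
Our main result, Theorem~\ref{thm:main}, shows that the loss is governed by the treewidth of the graph. It concerns \emph{anchored} instances, in which each group on its own can be given a representative by a strategy-proof deterministic rule. It allows the number of representatives to vary, and it does not impose unanimity. The table gives the asymptotic extremes of the price over connected graphs of treewidth $w$.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c}
 & smallest price & largest price\\\hline
weak fairness & $\ln w/\ln\ln w$ & $w$\\
strong fairness & $w/(e\ln w)$ & $w$\\\hline
approached on & complete graphs & complete bipartite graphs
\end{tabular}
\end{center}
In particular, the price of strong fairness on every graph is its treewidth up to a logarithmic factor. On a cycle, weak fairness costs a factor of at most $4$, however many agents and alternatives there are.

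The upper bounds use simple rules, namely a fixed lottery mixed with a weighted random dictatorship of the groups. The lower bounds apply to all strategy-proof rules, even when each group is one agent whose representatives form one of her upper contour sets. To prove them, we extend Gibbard's decomposition to every $2$-connected graph (Theorem~\ref{thm:gibbard}).

We also treat unanchored groups, fixed numbers of representatives, and unanimity. On the line, in the model of \cite{ssrn22} with unanimous anchors, any strongly feasible quotas can be met up to a factor of $12$ by a unanimous and strategy-proof rule.

\medskip\noindent{\bf Outline.}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:model} presents the model and the main theorem. Section~\ref{sec:char} characterizes the strategy-proof rules. Sections~\ref{sec:ub} and~\ref{sec:lb} prove the upper and lower bounds, and Section~\ref{sec:special} treats special cases. Three proofs are deferred to the appendix.

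\section{Preliminaries}\label{sec:prelim}
Let $N=\{1,\dots,n\}$ be the agents, and let $H$ be a connected graph whose vertex set $A$ consists of $m\ge2$ alternatives. We write $[k]=\{1,\dots,k\}$. For $\mu\in\mathbb{R}^A$ and $X\subseteq A$, put $\mu(X)=\sum_{a\in X}\mu_a$ and $|\mu|=\mu(A)$. The lottery that selects $a$ for sure is $\one_a$. A \emph{connected set} is a nonempty set that induces a connected subgraph.

\subsection{Preferences}
A preference $P$ is a linear order on $A$. We write $xPy$ if it ranks $x$ above $y$. Its first alternative is its \emph{peak}, and its nonempty initial segments (upper contour sets) are its \emph{top sets}.

\begin{definition}
A preference is \textbf{single-peaked on $H$} if all its top sets are connected. The set of these preferences is $\D=\D(H)$.
\end{definition}

Equivalently, every alternative other than the peak has a neighbor ranked above it. For every connected set $U$ and every $x\in U$, some preference in $\D$ has peak $x$ and top set $U$.

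\subsection{Social Choice Functions and their Properties}
A \emph{random social choice function} (RSCF) is a map $\varphi:\D^n\to\Delta A$. We write $\varphi_X(P_N)$ for the probability of $X$ at the profile $P_N$. A \emph{deterministic} one (DSCF) always selects a single alternative. An RSCF is \emph{unanimous} if it selects the common peak whenever all peaks agree.

\begin{definition}
An RSCF is \textbf{strategy-proof} if $\varphi_U(P_i,P_{-i})\ge\varphi_U(P_i',P_{-i})$ for all $i$, $P_i$, $P_i'$, $P_{-i}$, and all top sets $U$ of $P_i$.
\end{definition}

Convex combinations of strategy-proof RSCFs are strategy-proof.

\subsection{Treewidth}\label{sec:tw}
A \emph{tree decomposition} of $H$ is a tree $T$ with a \emph{bag} $V_t\subseteq A$ at each node $t$, such that each edge lies in some bag and the bags containing any given alternative form a nonempty subtree. The \emph{treewidth} is the least $w$ for which there is such a decomposition with bags of size at most $w+1$. For a connected set $U$, the nodes
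\[
S(U)=\{t: V_t\cap U\ne\emptyset\}
\]
form a subtree of $T$.

A graph is \emph{$2$-connected} if it has at least three vertices and stays connected when any one is deleted. The treewidth of a graph is the largest treewidth of its blocks. So a graph of treewidth $w\ge2$ has a $2$-connected block of treewidth $w$. We use Menger's theorem and the following two results.
\begin{enumerate}[(F1)]
\item A \emph{bramble} is a family of connected sets, any two of which intersect or are joined by an edge. A graph of treewidth $w$ has a bramble whose smallest hitting set has exactly $w+1$ vertices \cite{st93}.
\item The vertices of a $2$-connected graph can be ordered so that each but the first has an earlier neighbor and each but the last has a later neighbor \cite{lec67}. That is, $\D$ contains a preference together with its reverse.
\end{enumerate}

\section{Fairness for Groups of Agents}\label{sec:model}
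An \emph{instance} consists of a partition $(N_q)_{q\in G}$ of the agents into groups, together with a \emph{representative function} $\psi_q$ and a \emph{quota} $\eta_q\in[0,1]$ for each group. The function $\psi_q$ maps each profile $P_{N_q}$ of the group to a connected set. In \cite{ssrn22}, $H$ is a path and this set has a fixed size. We let the size vary, and return to fixed sizes in Section~\ref{sec:special}.

\begin{definition}[\cite{ssrn22}]
An RSCF $\varphi$ is \textbf{weakly fair} for $\eta$ if $\varphi_{\psi_q(P_{N_q})}(P_N)\ge\eta_q$ for all $q$ and $P_N$. It is \textbf{strongly fair} for $\eta$ if, for all $q$ and $P_N$, some $a\in\psi_q(P_{N_q})$ has $\varphi_a(P_N)\ge\eta_q$.
\end{definition}

An instance is \emph{weakly (strongly) feasible} if some RSCF, possibly manipulable, is weakly (strongly) fair for its quotas. A representative function can conflict with incentives even when its group is alone. The next definition separates this problem from the problem of serving many groups at once.

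\begin{definition}
An \textbf{anchor} for group $q$ is a strategy-proof DSCF $f_q$ for the agents in $N_q$ such that $f_q(P_{N_q})\in\psi_q(P_{N_q})$ at every profile. An instance is \textbf{anchored} if every group has an anchor.
\end{definition}

A single agent whose representatives are her top $\kappa$ alternatives is anchored by her peak. A group whose representatives always include the peak of its spokesperson is anchored by that peak. On a line, a group whose representatives always include its $r$-th peak from the left is anchored by that order statistic.

\begin{definition}
The \textbf{price of strategy-proofness} $\rw(H)$ is the infimum of the numbers $\rho\ge1$ such that every weakly feasible anchored instance on $H$, with any number of agents, has a strategy-proof RSCF that is weakly fair for $\eta/\rho$. The price $\rs(H)$ is defined in the same way for strong feasibility and strong fairness.
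\end{definition}

\begin{theorem}\label{thm:main}
Let $H$ be a connected graph of treewidth $w$. Then
\begin{gather*}
(1-o(1))\frac{\ln w}{\ln\ln w}\ \le\ \rw(H)\ \le\ w+2,\\
(1-o(1))\frac{w}{e\ln w}\ \le\ \rs(H)\ \le\ \min\{4w+8,\ (1+o(1))w\},
\end{gather*}
where the $o(1)$ terms depend only on $w$ and vanish as $w\to\infty$. These bounds are asymptotically sharp:
\begin{enumerate}[(i)]
\item On the unrestricted domain, $\rw(K_m)\sim\ln m/\ln\ln m$ and $\rs(K_m)\sim m/(e\ln m)$.
\item For every $w\ge2$ and $\varepsilon>0$, there is a complete bipartite graph of treewidth $w$ on which both prices exceed $w-\varepsilon$.
\end{enumerate}
\end{theorem}

A \emph{claim} is a pair $(q,U)$ with $U$ in the range of $\psi_q$. A \emph{selection} is a set of claims containing at most one claim of each group. Since the groups are disjoint, all claims of a selection occur together at some profile. Hence an instance is feasible exactly when each selection can be honored by some lottery. Groups with quota $0$ are ignored from now on.

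\section{Characterization of Strategy-Proof RSCFs}\label{sec:char}
An RSCF is \emph{unilateral} if it depends on at most one agent. It is a \emph{vote} between $x$ and $y$ if it is supported on $\{x,y\}$ and the probability of $x$ is a nondecreasing function of the set $\{i: xP_iy\}$. Votes are strategy-proof.

\begin{theorem}\label{thm:gibbard}
Let $H$ be $2$-connected. An RSCF on $\D(H)^n$ is strategy-proof if and only if it is a convex combination of votes and strategy-proof unilateral RSCFs.
\end{theorem}

For complete graphs this is Gibbard's theorem \cite{gibbard77}, and we follow him in studying the effect of exchanging two consecutive alternatives. The statement fails on a path with three vertices. There the median of three peaks is deterministic, but is neither a vote nor unilateral.

A \emph{swap} exchanges two consecutive alternatives in a preference, where the orders before and after the exchange both belong to $\D$. The following lemma is proved in Appendix~\ref{app:swaps}.

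\begin{lemma}\label{lem:swaps}
Let $H$ be connected and let $P,P'\in\D$.
\begin{enumerate}[(a)]
\item $P$ and $P'$ are joined by a sequence of swaps.
\item If both rank $x$ above $y$, they are joined by swaps that never exchange $x$ and $y$.
\item If $U$ is a top set of $P$, some sequence of swaps from $P'$ to $P$ never lifts an alternative outside $U$ over one in $U$.
\item If $H-x$ is connected, some sequence of swaps that never lifts $x$ leads from $P$ to a preference with $x$ last.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:gibbard}]
Sufficiency is clear. Let $\varphi$ be strategy-proof.

\emph{Step 1: the effect of a swap.} Suppose agent $i$ makes a swap $s$ that lifts $x$ over $y$. Her two preferences share all top sets but one, and strategy-proofness in both directions preserves the probability of each shared top set. So the outcome changes by $\delta_i(s;P_{-i})(\one_x-\one_y)$, where $\delta_i(s;P_{-i})\ge0$.

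Let another agent $j$ make a swap $s'$ that lifts $x'$ over $y'$. Performing the two swaps in either order gives
\begin{equation}\label{eq:square}
\big(\text{change in }\delta_i(s;\cdot)\text{ due to }s'\big)(\one_x-\one_y)
=\big(\text{change in }\delta_j(s';\cdot)\text{ due to }s\big)(\one_{x'}-\one_{y'}).
\end{equation}
If $\{x',y'\}\ne\{x,y\}$, both changes are zero. By Lemma~\ref{lem:swaps}(b), $\delta_i(s;P_{-i})$ therefore depends on $P_{-i}$ only through $S=\{j\ne i: xP_jy\}$. Write it as $\delta_i(s,S)$. If $(x',y')=(x,y)$, then \eqref{eq:square} says that, for $i,j\notin S$,
\[
\delta_i(s,S\cup\{j\})-\delta_i(s,S)=\delta_j(s',S\cup\{i\})-\delta_j(s',S).
\]
The right side does not depend on $s$. Hence, for two swaps $s,\tilde s$ that lift $x$ over $y$, the difference $\delta_i(s,S)-\delta_i(\tilde s,S)$ does not depend on $S$. Among these swaps there is thus one, $s_i$, that minimizes $\delta_i(\cdot,S)$ for all $S$ at once. Moreover,
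\[
\alpha_i(s):=\delta_i(s,S)-\delta_i(s_i,S)\ge0
\]
is independent of $S$.

\emph{Step 2: removing the votes.} For each unordered pair exchanged by some swap, fix an orientation $(x,y)$ and the swaps $s_i$ above. For $S\subseteq N$, let $P^S$ be the profile at which agent $i$ reports the preference after $s_i$ if $i\in S$, and the preference before $s_i$ otherwise. Put $h(S)=\varphi_x(P^S)-\varphi_x(P^\emptyset)$. Then $h(\emptyset)=0$, and $h(S\cup\{i\})-h(S)=\delta_i(s_i,S)\ge0$ for $i\notin S$. Define
\[
d^{xy}(P_N)=h(S)\one_x+(h(N)-h(S))\one_y,\qquad\text{where }S=\{i:xP_iy\}.
\]
This is a nonnegative multiple of a vote. It gives no weight to an alternative that all agents rank last.

Let $r=\varphi-\sum d^{xy}$. A swap by agent $i$ that lifts one alternative over another changes $r$ by a nonnegative transfer from the lowered alternative to the lifted one. The amount is $\alpha_i$ of this swap or of its reverse, so it does not depend on $P_{-i}$. By Lemma~\ref{lem:swaps}(a), we can write
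\[
r(P_N)=u_0+\sum_{i\in N}u_i(P_i),
\]
where $u_0$ and all $u_i(P_i)$ are vectors in $\mathbb{R}^A$ and the total $|u_i(P_i)|$ is independent of $P_i$. Moving constants into $u_0$, we arrange that $\min_{P}u_i(P)_x=0$ for all $i$ and $x$. By Lemma~\ref{lem:swaps}(c), each $u_i$ is then a nonnegative multiple of a strategy-proof unilateral RSCF.

\emph{Step 3: the constant term.} Fix $x$. Since $H-x$ is connected, Lemma~\ref{lem:swaps}(d) shows that $u_i(\cdot)_x$ attains its minimum $0$ at a preference with $x$ last. Let every agent report such a preference. Then no $u_i$ with $i\in N$ and no vote gives weight to $x$, so $(u_0)_x=\varphi_x\ge0$. Thus $\varphi=u_0+\sum u_i+\sum d^{xy}$, and normalizing the nonzero terms gives the required convex combination.
\end{proof}

The lower bounds use the following consequence. It says that some agent can be reduced to controlling a $1/n$ share of the outcome.

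\begin{lemma}\label{lem:weakagent}
Let $H$ be $2$-connected and let $\varphi$ be strategy-proof. There are an agent $i$, a profile $Q_{-i}$, and a lottery $p$ such that
\[
\varphi_X(P_i,Q_{-i})\le p(X)+\frac1n\qquad\text{for all }P_i\in\D\text{ and }X\subseteq A.
\]
\end{lemma}
\begin{proof}
By (F2), $\D$ contains a preference $R$ and its reverse. Let $R^j$ be the profile at which agents $1,\dots,j$ report the reverse and the others report $R$. For an RSCF $\phi$, put
\[
\sigma_j(\phi)=1-\sum_{a\in A}\min_{P_j}\phi_a(P_j,R^j_{-j}).
\]
If $\phi$ is unilateral, at most one $\sigma_j(\phi)$ is nonzero, so $\sum_j\sigma_j(\phi)\le1$. If $\phi$ is a vote between $x$ and $y$, then $\sigma_j(\phi)=|\phi_x(R^j)-\phi_x(R^{j-1})|$, because $R$ and its reverse disagree on this pair. The sequence $\phi_x(R^j)$ is monotone, so again $\sum_j\sigma_j(\phi)\le1$. Each $\sigma_j$ is convex, so Theorem~\ref{thm:gibbard} yields an agent $i$ with $\sigma_i(\varphi)\le1/n$.

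Let $Q_{-i}=R^i_{-i}$ and $\mu_a=\min_{P_i}\varphi_a(P_i,Q_{-i})$. Choose any lottery $p\ge\mu$. Then $\varphi_X(P_i,Q_{-i})\le\mu(X)+1-|\mu|\le p(X)+1/n$.
\end{proof}

\section{Upper Bounds (UB)}\label{sec:ub}
A \emph{weak cover} of an instance is a pair of nonnegative vectors $\mu\in\mathbb{R}^A$ and $b\in\mathbb{R}^G$ such that $b_q+\mu(U)\ge\eta_q$ for every claim $(q,U)$. A \emph{strong cover} is such a pair with $\max\{b_q,\max_{a\in U}\mu_a\}\ge\eta_q$ for every claim. The \emph{cost} of a cover is $W=|\mu|+\sum_qb_q$. Given anchors $f_q$, the RSCF
\begin{equation}\label{eq:rule}
\varphi(P_N)=\frac1W\Big(\mu+\sum_{q\in G}b_q\one_{f_q(P_{N_q})}\Big)
\end{equation}
is a mixture of strategy-proof DSCFs. It is weakly or strongly fair for $\eta/W$, according to the type of the cover. So it suffices to show that feasible instances have cheap covers.

Fix a rooted tree decomposition $T$ with bags of size at most $w+1$. Let $T_t$ consist of $t$ and its descendants. The \emph{top} of a subtree is its node closest to the root. The subtree of a claim $(q,U)$ is $S(U)$, and the top of the claim is the top of $S(U)$.

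\begin{observation}\label{obs:top}
If a subtree meets $T_t$ and its top is no deeper than $t$, then it contains $t$.
\end{observation}
Indeed, its top and $t$ are both ancestors of a common node, so $t$ lies on the path between that node and the top.

\subsection{UB: Weak Fairness}
The first bound uses the two-pass local-ratio technique from interval scheduling \cite{barnoy01,bd00}.

\begin{proposition}\label{prop:weaktw}
Every weakly feasible instance has a weak cover with $|\mu|\le w+1$ and $\sum_qb_q\le1$.
\end{proposition}
\begin{proof}
List all claims as $(q_1,U_1),(q_2,U_2),\dots$ in order of nonincreasing depth of their tops $t_1,t_2,\dots$. Start with $\mu=0$ and $b=0$. At step $l$, compute the deficit
\[
\varepsilon_l=\max\{0,\ \eta_{q_l}-b_{q_l}-\mu(U_l)\},
\]
and add it to $b_{q_l}$ and to $\mu_a$ for every $a\in V_{t_l}$. Since $U_l$ meets $V_{t_l}$, the result is a weak cover. It remains to show that $\sum_l\varepsilon_l\le1$.

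For $k<l$, say that claim $l$ \emph{blocks} claim $k$ if $q_l=q_k$ or $U_l$ meets $V_{t_k}$. If $U_l$ meets $U_k$, then $S(U_l)$ meets $T_{t_k}$, so claim $l$ blocks claim $k$ by Observation~\ref{obs:top}. Scan the list backwards, and keep a claim if its deficit is positive and no claim already kept blocks it. The kept claims form a selection of pairwise disjoint sets. By feasibility, their quotas sum to at most $1$.

Each claim $k$ blocked by claim $l$ contributed at least $\varepsilon_k$ to $b_{q_l}+\mu(U_l)$ before step $l$. So every kept claim $l$ satisfies
\[
\eta_{q_l}\ge\varepsilon_l+\sum_{k\text{ blocked by }l}\varepsilon_k.
\]
Every claim with positive deficit is kept or is blocked by a kept claim. Summing over the kept claims proves the bound.
\end{proof}

The second bound does not use the graph. It combines duality with randomized rounding \cite{rt87}. Bounds of the same order appear in two-stage robust covering \cite{eg21}.

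\begin{proposition}\label{prop:weakm}
Every weakly feasible instance has a weak cover of cost at most $(1+o(1))\ln m/\ln\ln m$, where the $o(1)$ term depends only on $m$.
\end{proposition}
\begin{proof}
By linear programming duality, the least cost equals the maximum of $\sum\eta_qy_{q,U}$ over nonnegative weights $y$ on the claims such that
\[
\sum_Uy_{q,U}\le1\quad(q\in G),\qquad\sum_{(q,U):\,a\in U}y_{q,U}\le1\quad(a\in A).
\]
Take an optimal $y$. Independently, let each group $q$ choose $(q,U)$ with probability $y_{q,U}$, and no claim with the remaining probability. Let $L_a$ be the number of chosen sets that contain $a$. Some lottery $p$ honors the resulting selection, so the chosen quotas sum to at most $\sum_ap_aL_a\le\max_aL_a$. Hence the least cost is at most $\E\max_aL_a$.

Each $L_a$ is a sum of independent indicators with total mean at most $1$, so $\E s^{L_a}\le e^{s-1}$ for $s>1$. Jensen's inequality gives $\E\max_aL_a\le(\ln m+s-1)/\ln s$. Take $s=\ln m/\ln\ln m$.
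\end{proof}

\subsection{UB: Strong Fairness}\label{sec:ubstrong}
Fix a strongly feasible instance. A \emph{weighting} is a nonnegative function $\lambda$ on the nodes of $T$, with total $|\lambda|$. It \emph{serves} the claim $(q,U)$ if $\lambda(t)\ge\eta_q$ for some $t\in S(U)$. Every selection is served by a weighting of total $1$: take a lottery that honors it, and move the probability of each alternative to one node whose bag contains that alternative.

A \emph{solution} for $F\subseteq G$ is a set $D\subseteq F$ together with a weighting $\lambda$ that serves all claims of all groups in $F\setminus D$. Solutions for disjoint sets of groups can be combined by taking unions and sums. Write $\eta(D)=\sum_{q\in D}\eta_q$. A solution for $G$ gives a strong cover, by setting $b_q=\eta_q$ on $D$, $b_q=0$ elsewhere, and $\mu_a=\sum_{t:\,a\in V_t}\lambda(t)$. This cover satisfies
\begin{equation}\label{eq:convert}
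\sum_qb_q=\eta(D),\qquad|\mu|\le(w+1)|\lambda|.
\end{equation}

The next lemma adapts the usual packing and covering argument for subtrees (see \cite{rs86}) so that each group is used only once.

\begin{lemma}\label{lem:greedy}
For every $F\subseteq G$ there is a selection of claims of groups in $F$, with pairwise disjoint subtrees, whose set of tops meets the subtree of every claim of every other group in $F$.
\end{lemma}
\begin{proof}
Consider the claims of unused groups whose subtrees avoid all tops chosen so far. As long as there are any, choose one with the deepest top. The depths never increase. By Observation~\ref{obs:top}, each new subtree avoids $T_t$ for every earlier top $t$.
\end{proof}

\begin{proposition}\label{prop:strongtw}
Every strongly feasible instance has a strong cover with $|\mu|\le4(w+1)$ and $\sum_qb_q\le4$.
\end{proposition}
\begin{proof}
For $j\ge0$, let $G_j=\{q:2^{-j-1}<\eta_q\le2^{-j}\}$. Apply Lemma~\ref{lem:greedy} to $G_j$, obtaining $\nu_j$ claims. Put their groups in $D$ and put weight $2^{-j}$ on their tops. This is a solution for $G_j$ in which $\eta(D)$ and $|\lambda|$ are both at most $2^{-j}\nu_j$.

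The claims obtained for all $j$ form one selection, which is served by a weighting $\lambda^*$ of total $1$. For each $j$, at least $\nu_j$ nodes have $\lambda^*(t)>2^{-j-1}$. Therefore
\begin{equation}\label{eq:dyadic}
\sum_j2^{-j}\nu_j\ \le\ \sum_t\ \sum_{j:\,2^{-j}<2\lambda^*(t)}2^{-j}\ \le\ \sum_t4\lambda^*(t)=4.
\end{equation}
Combine the solutions and apply \eqref{eq:convert}.
\end{proof}

The two sharp bounds for strong fairness take more work. We give outlines here and full proofs in Appendices~\ref{app:sharpw} and~\ref{app:sharpm}.

\begin{proposition}\label{prop:sharpw}
For every $\varepsilon>0$ there is a constant $C(\varepsilon)$ such that every strongly feasible instance, on any graph of treewidth $w$, has a strong cover of cost at most $(1+\varepsilon)(w+1)+C(\varepsilon)$.
\end{proposition}

By \eqref{eq:convert}, only $|\lambda|$ is multiplied by the bag size. We can therefore afford a larger set $D$ in exchange for a nearly optimal $\lambda$. We split the quotas into well-separated bands and cut $T$ into pieces that need few points. On each piece we run a bounded search, in which every step uses up one group.

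\begin{proposition}\label{prop:sharpm}
Every strongly feasible instance has a strong cover of cost at most $(1+o(1))m/(e\ln m)$, where the $o(1)$ term depends only on $m$.
\end{proposition}

After setting aside $o(m/\ln m)$ groups, we obtain a distribution over rounded lotteries that honors each remaining claim with probability close to $1$. A suitable random vector $\mu$, after a small repair, then honors all these claims at once.

\section{Lower Bounds (LB)}\label{sec:lb}
We first turn Lemma~\ref{lem:weakagent} into a criterion that involves only families of connected sets.

\begin{proposition}\label{prop:template}
Let $B$ be a $2$-connected block of $H$. Let $\F_1,\dots,\F_n$ be nonempty families of connected subsets of $B$ such that any sets $U_1\in\F_1,\dots,U_n\in\F_n$ have a hitting set of size at most $\tau$.
\begin{enumerate}[(a)]
\item Suppose that, for every $i$ and every lottery $p$ on $B$, some $U\in\F_i$ has $p(U)\le\delta$. Then both prices of $H$ are at least $1/(\tau(\delta+1/n))$.
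\item Suppose that, for every $i$ and every lottery $p$ on $B$, some $U\in\F_i$ has $\max_{a\in U}p_a\le\delta$. Then $\rs(H)\ge1/(\tau(\delta+1/n))$.
\end{enumerate}
\end{proposition}
\begin{proof}
Take $n$ singleton groups with quota $1/\tau$. Let $\psi_i(P_i)$ be the smallest top set of $P_i$ that contains a member of $\F_i$. Each agent is anchored by her peak. The uniform lottery on a hitting set shows that the instance is strongly feasible, and hence weakly feasible.

Deleting the edges of $B$ splits $H$ into components, each containing exactly one vertex of $B$. Let $\pi(a)$ be the vertex of $B$ in the component of $a$. For each vertex $v$ of $B$, fix a single-peaked order of $\pi^{-1}(v)$ with peak $v$. Lift $P\in\D(B)$ to $\widehat P\in\D(H)$ by replacing each $v$ with this order. If $U$ is a top set of $P$, then $\pi^{-1}(U)$ is a top set of $\widehat P$. So for any strategy-proof $\varphi$ on $H$, the formula
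\[
\varphi'_v(P_1,\dots,P_n)=\varphi_{\pi^{-1}(v)}(\widehat P_1,\dots,\widehat P_n)
\]
defines a strategy-proof RSCF on $B$.

Apply Lemma~\ref{lem:weakagent} to $\varphi'$, obtaining $i$, $Q_{-i}$, and $p$. Choose $U\in\F_i$ as in the hypothesis, and choose $P_i\in\D(B)$ with top set $U$. Then $\psi_i(\widehat P_i)\subseteq\pi^{-1}(U)$. Consider the lift of the profile $(P_i,Q_{-i})$. In case (a), $\varphi$ gives the representatives of $i$ at most $\delta+1/n$ in total. In case (b), it gives each of them at most $\delta+1/n$. Comparing with the quota $1/\tau$ completes the proof.
\end{proof}

For the next two subsections, let $w$ be large, let $B$ be a $2$-connected block of treewidth $w$, and put $z=w+1$. The following properties of brambles are known (see \cite{reed97}), and we include their short proof.

\begin{lemma}\label{lem:Z}
There is a set $Z$ of $z$ vertices of $B$ with the following properties.
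\begin{enumerate}[(a)]
\item If $|X|<z$, some component of $B-X$ contains all but at most $|X|$ vertices of $Z$.
\item If $Y,Y'\subseteq Z$ are disjoint and $|Y|\le|Y'|$, then $B$ has $|Y|$ vertex-disjoint paths from $Y$ to $Y'$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $Z$ be a smallest hitting set of the bramble in (F1). If $|X|<z$, some members of the bramble avoid $X$, and they all lie in one component $C$ of $B-X$. Then $X\cup(Z\cap C)$ is a hitting set, so $|Z\cap C|\ge z-|X|$. This proves (a). If $|X|<|Y|$, this component meets both $Y$ and $Y'$, so $X$ does not separate them. Menger's theorem gives (b).
\end{proof}

\subsection{LB: Weak Fairness}
We reproduce Example~\ref{eg:issues} inside $B$. Giving each agent control of her own coordinate is a familiar device from the theory of rights \cite{gibbard74}.

\begin{proposition}\label{prop:lbweak}
$\rw(H)\ge(1-o(1))\ln w/\ln\ln w$.
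\end{proposition}
\begin{proof}
Put
\[
\ell=\ln z,\qquad k=\lceil\ell\ln\ell\rceil,\qquad h=\lceil3\log_2\ell\rceil,\qquad n=\left\lfloor\frac{\ln(z/2^h)}{\ln k}\right\rfloor.
\]
Then $2^hk^n\le z$ and $n\sim\ell/\ln\ell$.

\emph{Clusters.} Choose $2^hk^n$ vertices of $Z$ and call them terminals. Start with each terminal as a cluster that owns only itself. Repeat the following step $h$ times. Split the clusters into two equal halves, and pick one owned terminal from each cluster. Join the two halves by disjoint paths between the picked terminals, using Lemma~\ref{lem:Z}(b). Merge each pair of joined clusters, together with their path, into one cluster that owns the terminals of both.

We obtain $k^n$ connected clusters $C_x$, which we index by $x\in[k]^n$. They own disjoint sets of $2^h$ terminals each. Since the paths of each round are disjoint, every vertex lies in at most $h+1$ clusters.

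Let $\F_i$ consist of the connected subsets of $B$ that contain $\bigcup_{x:\,x_i=v}C_x$ for some $v\in[k]$. If we choose one set from each family, with corresponding values $v_1,\dots,v_n$, then all of them contain $C_{(v_1,\dots,v_n)}$. So $\tau=1$.

\emph{A light member of $\F_i$.} Fix $i$ and a lottery $p$. Some $v$ satisfies $\sum_{x:\,x_i=v}p(C_x)\le(h+1)/k$. Call the clusters with $x_i=v$ active. We connect them in rounds.

If $s\ge2$ clusters are active, choose $\lfloor s/2\rfloor$ of them. By Lemma~\ref{lem:Z}(b), join all their terminals by disjoint paths to terminals of the other active clusters. Each chosen cluster keeps the lightest of its $2^h$ paths under $p$ and becomes inactive. The paths kept in one round have total probability at most $2^{-h}$. After at most $\lceil\log_2z\rceil$ rounds, one active cluster remains. The clusters with $x_i=v$ and the kept paths then form a set $U\in\F_i$ with
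\[
p(U)\le\delta:=\frac{h+1}{k}+\frac{\lceil\log_2z\rceil}{2^h}=O(1/\ell)=o(1/n).
\]
Proposition~\ref{prop:template}(a) gives $\rw(H)\ge(1-o(1))n$.
\end{proof}

\subsection{LB: Strong Fairness}
\begin{proposition}\label{prop:lbstrong}
$\rs(H)\ge(1-o(1))w/(e\ln w)$.
\end{proposition}
\begin{proof}
Put $k=\lfloor z/e\rfloor$, $n=\lceil z\ln z\rceil$, and $\tau=\lfloor\ln n\rfloor+1$. Let each $\F_i$ consist of the connected subsets of $B$ that contain all but at most $k$ vertices of $Z$. A sample of $\tau$ independent uniform vertices of $Z$ misses a given member with probability at most $e^{-\tau}<1/n$. So any $n$ members have a hitting set of size at most $\tau$.

Given a lottery $p$, let $X$ consist of its $k$ most likely vertices. By Lemma~\ref{lem:Z}(a), some member of $\F_i$ avoids $X$. Each vertex of that member has probability at most $1/(k+1)\le e/z$. Proposition~\ref{prop:template}(b) gives
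\[
\rs(H)\ge\frac{1}{\tau(e/z+1/n)}=(1-o(1))\frac{w}{e\ln w}.\qedhere
\]
\end{proof}

On the complete graph we have $Z=A$, so the representatives in this proof are just the top $m-\lfloor m/e\rfloor$ alternatives of each agent. Thus the individual strong fairness notion of \cite{ssrn22} already forces the full asymptotic price on the unrestricted domain.

\subsection{Proof of Theorem~\ref{thm:main}}
The upper bounds follow from Propositions~\ref{prop:weaktw}, \ref{prop:strongtw}, and~\ref{prop:sharpw}, using the rule \eqref{eq:rule}. The lower bounds are Propositions~\ref{prop:lbweak} and~\ref{prop:lbstrong}. Since $K_m$ has treewidth $m-1$, part (i) follows from these lower bounds and Propositions~\ref{prop:weakm} and~\ref{prop:sharpm}.

For part (ii), take $n\ge2$ and the complete bipartite graph with sides $[w]$ and $[w]^n$. It is $2$-connected and has treewidth $w$. Let $\F_i$ consist of the $w$ connected sets
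\[
U_{i,v}=\{v\}\cup\{x\in[w]^n:x_i=v\},\qquad v\in[w].
\]
The sets $U_{1,v_1},\dots,U_{n,v_n}$ share the vertex $(v_1,\dots,v_n)$, so $\tau=1$. Each family partitions $A$, so we may take $\delta=1/w$. By Proposition~\ref{prop:template}(a), both prices are at least $1/(1/w+1/n)$, which tends to $w$ as $n\to\infty$. \qed

\section{Special Cases and Variants}\label{sec:special}

\subsection{Groups without Anchors and Group-Wise Anonymity}
An RSCF is \emph{group-wise anonymous} if permuting the agents within a group never changes its outcome \cite{ssrn22}. The covers in Section~\ref{sec:ub} were constructed without using anchors. They therefore apply to arbitrary representative functions.

\begin{corollary}\label{cor:alpha}
Let $H$ have treewidth $w$ and let $\alpha\in(0,1]$. Suppose each group $q$, taken alone, has a strategy-proof RSCF $f_q$ that is weakly fair for the quota $\alpha$. If the instance is weakly feasible, some strategy-proof RSCF is weakly fair for $\eta/(w+1+1/\alpha)$. The same holds for the strong notions with the factor $4(w+1+1/\alpha)$. If all $f_q$ are anonymous, the RSCF is group-wise anonymous.
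\end{corollary}
\begin{proof}
Normalize $\mu+\sum_q(b_q/\alpha)f_q(P_{N_q})$, where $(\mu,b)$ is the cover from Proposition~\ref{prop:weaktw} or~\ref{prop:strongtw}.
\end{proof}

For example, suppose the representatives always contain the peaks of at least half of the group. Then the uniform random dictatorship within the group is weakly fair for $\alpha=1/2$. The dependence on $\alpha$ is unavoidable. Giving one group the quota $1$ and all others $0$ is feasible. A strategy-proof rule that loses only a factor $1/\alpha$ on this instance yields a rule $f_q$ as above, by fixing the preferences of the other groups.

\subsection{Unanimity}
On the line, unanimity can be kept. As in \cite{ssrn22}, call $\psi_q$ \emph{top-ranged} if its value always contains an alternative weakly between two peaks of the group.

\begin{corollary}
Let $H$ be a path, and suppose every group has a unanimous anchor and a top-ranged representative function. If the instance is strongly feasible, some unanimous and strategy-proof RSCF is strongly fair for $\eta/12$. It is group-wise anonymous if the anchors are anonymous.
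\end{corollary}
\begin{proof}
Proposition~\ref{prop:strongtw} gives a strong cover of cost at most $12$. In \eqref{eq:rule}, replace each constant outcome $a$ by the median of $a$, the leftmost peak in $N$, and the rightmost peak in $N$. This median rule is unanimous, anonymous, and strategy-proof \cite{moulin80}. Suppose $a$ belongs to the interval $\psi_q(P_{N_q})$. This interval also contains a point $c$ between the extreme peaks, and the median lies between $a$ and $c$. So the median belongs to the interval too.
\end{proof}

On general graphs, no bound in terms of treewidth survives unanimity. A cycle with $m$ vertices has treewidth $2$. Take $m-1$ singleton groups, each with quota $1$ on its top $m-1$ alternatives. This instance is strongly feasible. By \cite{prs21}, a unanimous and strategy-proof RSCF on the cycle is a random dictatorship. Its lightest agent receives at most $1/(m-1)$ when all other agents have their peak at her worst alternative.

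\subsection{A Fixed Number of Representatives}
The lower bounds of Theorem~\ref{thm:main} on an arbitrary graph use representative sets of varying size. For minor-closed classes, the dichotomy holds without this freedom.

\begin{corollary}
Restrict attention to anchored instances in which each $\psi_q$ selects sets of a fixed size. On the connected graphs of a minor-closed class, each of the two prices is bounded if and only if the class has bounded treewidth.
\end{corollary}
\begin{proof}
The upper bounds still apply. A minor-closed class of unbounded treewidth contains all square grids \cite{rs86}. For $n\ge2$, take the grid whose rows and columns are each indexed by $[n]^n$. Let $U_{i,v}$ consist of the vertices $(x,y)$ with $x_i=v$ or $y_i=v$. These sets are connected and have equal size. An agent $i$ with peak $(x,y)$ is assigned the representatives $U_{i,x_i}$, so her peak is an anchor.

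The sets $U_{1,v_1},\dots,U_{n,v_n}$ share the vertex $(x,x)$ with $x=(v_1,\dots,v_n)$. Hence the quotas $\eta_i=1$ are strongly feasible. Every lottery $p$ satisfies $\sum_vp(U_{i,v})\le2$. By Lemma~\ref{lem:weakagent}, any strategy-proof RSCF gives some agent's representatives at most $3/n$ at some profile.
\end{proof}

\section{Summary}
We compared the fairness quotas that some rule can meet with those that a strategy-proof rule can meet. For anchored groups, and without requiring unanimity, the ratio is bounded exactly on graph classes of bounded treewidth. We determined its smallest and largest values at a given treewidth asymptotically, for both weak and strong fairness.

Two questions remain open. First, treewidth does not determine the weak price of an individual graph up to a constant factor, and we do not know a structural parameter that does. Second, our lower bound for weak fairness uses representative sets that are not specified by rank alone. We do not know whether the weak price is bounded over all graphs when each agent's representatives are simply her top $\kappa_i$ alternatives.

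\appendix
\section*{Appendix}

\section{Proof of Lemma~\ref{lem:swaps}}\label{app:swaps}
Raising an alternative keeps a preference in $\D$ as long as that alternative retains a neighbor above it. Exchanging the first two alternatives also keeps it in $\D$. If two preferences have the same peak, we can \emph{sort} one into the other by raising the second, third, and later alternatives of the target to their places in turn. These moves are swaps, since each raised alternative has a neighbor among those already placed.

(a) To move the peak to one of its neighbors, raise the neighbor to second place and exchange the first two alternatives. Since $H$ is connected, we can reach any peak and then sort.

Now apply (a) to the subgraph induced by a top set $W$. It shows that $W$ can be put in any single-peaked order by swaps inside $W$. We use this in the next two parts.

(b) In each of $P$ and $P'$, rearrange the top set ending at $x$ so that $x$ becomes the peak. Neither top set contains $y$. Then sort one resulting preference into the other, which never moves $x$.

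(c) Let $x$ be the best alternative of $U$ under $P'$. If $x$ is not the peak, the alternatives above it form a top set that is disjoint from $U$ and contains a neighbor of $x$. Rearrange that set to make this neighbor the peak, and then raise $x$ to first place.

Next, sort into a preference that has peak $x$ and top set $U$ and agrees with $P$ below $U$. This first raises only members of $U$, and then makes swaps only outside $U$. Finally, rearrange $U$ into the order given by $P$.

(d) If $x$ is the peak, exchange it with the second alternative. If $x$ is neither first nor last, the connectedness of $H-x$ gives an alternative $y$ below $x$ that has a neighbor above $x$. Raise $y$ to just above $x$. In both cases $x$ falls by one place and is never lifted. Repeat until $x$ is last. \qed

\section{Proof of Proposition~\ref{prop:sharpw}}\label{app:sharpw}
We use the terminology of Section~\ref{sec:ubstrong}. For $F\subseteq G$, let $\val(F)$ be the least number such that every selection of claims of groups in $F$ is served by a weighting with at most that total. We first treat quotas of comparable size.

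\begin{lemma}\label{lem:band}
For all $\varepsilon>0$ and $R\ge1$ there is a constant $C_0=C_0(\varepsilon,R)$ with the following property. If all quotas in $F$ lie in $[\theta,R\theta]$ for some $\theta>0$, then $F$ has a solution with
\[
\eta(D)\le C_0\val(F)\qquad\text{and}\qquad|\lambda|\le(1+2\varepsilon)\val(F).
\]
\end{lemma}
\begin{proof}
We \emph{mark} groups of $F$ as we proceed, and $D$ will be the final set of marked groups.

\emph{Cutting the tree.} Apply Lemma~\ref{lem:greedy} to $F$, and mark the $\nu$ groups it uses. Let $X$ be the set of tops. Since the $\nu$ subtrees are disjoint, $\nu\theta\le\val(F)$.

Put $L=\lceil R/\varepsilon\rceil$. Repeatedly take a deepest node that has at least $L$ remaining nodes of $X$ at or below it. Add this node to a set $Y$, and delete it and its descendants. At the end, $|Y|\le\nu/L$, and every component of $T-Y$ contains fewer than $L$ nodes of $X$. Put weight $R\theta$ on each node of $Y$, for a total of at most $\varepsilon\val(F)$.

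Any claim of an unmarked group that is still unserved has its subtree inside a component of $T-Y$, and this subtree meets $X$. We treat the at most $\nu$ components that meet $X$ one after another.

\emph{Searching a component $K$.} Let $s=\lceil LR\rceil$ and
\[
\Omega=\{\theta(1+\varepsilon)^j:0\le j\le\lceil\log_{1+\varepsilon}R\rceil\}.
\]
Run the following recursive procedure, starting at depth $0$ with the zero weighting. Marks are global and are never removed. A call with weighting $\lambda$ considers the claims of unmarked groups whose subtrees lie in $K$ and which $\lambda$ does not serve.
\begin{itemize}
\item If there are none, it records $\lambda$ as \emph{successful}.
\item Otherwise, it \emph{picks} one with the deepest top $t$ and marks its group. If the depth of the call is less than $s$, it then makes one recursive call for each $\omega\in\Omega$, with weight $\omega$ added to $\lambda$ at $t$.
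\end{itemize}
The search marks at most $C_1=\sum_{d=0}^s|\Omega|^d$ groups. A successful weighting serves all claims inside $K$ of the groups that remain unmarked at the end.

\emph{A cheap successful call exists.} The claims picked in all the searches belong to distinct groups, so they form a selection. Let $\lambda^*$ be a weighting of least total that serves this selection. Then $|\lambda^*|\le\val(F)$, and minimality gives $\lambda^*(t)\le R\theta$ for all $t$. Also $\lambda^*(K)\le LR\theta$ for each searched component $K$. Otherwise we could replace $\lambda^*$ on $K$ by weight $R\theta$ on each node of $X\cap K$, which serves every claim picked in $K$.

We use $\lambda^*$ to follow one branch of the search in $K$. Suppose the $r$-th call on this branch picks a claim $c_r$ with top $t_r$ and quota $\eta^r$. Put
\[
K_r=(K\cap T_{t_r})\setminus\bigcup_{l<r}T_{t_l}.
\]
We show below that $\lambda^*$ serves $c_r$ at a node of $K_r$. Let $a_r$ maximize $\lambda^*$ on $K_r$, so that $\lambda^*(a_r)\ge\eta^r\ge\theta$. The sets $K_1,\dots,K_r$ are disjoint and $\lambda^*(K)\le LR\theta$, so $r\le s$. The call has depth $r-1<s$, and therefore makes recursive calls. We follow the one that adds the least $\omega_r\in\Omega$ with $\omega_r\ge\lambda^*(a_r)$.

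To prove the assertion, let $a$ be a node at which $\lambda^*$ serves $c_r$. Then $a\in K\cap T_{t_r}$. Suppose $a\notin K_r$, and take the least $l$ with $a\in T_{t_l}$. Then $l<r$ and $a\in K_l$, so
\[
\omega_l\ge\lambda^*(a_l)\ge\lambda^*(a)\ge\eta^r.
\]
The claim $c_r$ was available when $c_l$ was picked, so $t_r$ is no deeper than $t_l$. By Observation~\ref{obs:top}, the subtree of $c_r$ contains $t_l$. Hence the weight $\omega_l$ already served $c_r$, a contradiction.

The branch must therefore end in a successful call. Its weighting has total
\[
\sum_r\omega_r\le(1+\varepsilon)\sum_r\lambda^*(a_r)\le(1+\varepsilon)\lambda^*(K).
\]
Add these weightings over all searched components to the weights on $Y$. This gives a solution with $|\lambda|\le(1+2\varepsilon)\val(F)$ and $\eta(D)\le R\theta\nu(1+C_1)\le R(1+C_1)\val(F)$.
\end{proof}

To pass to arbitrary quotas we use the shifting technique \cite{hm85}. Fix an integer $M\ge2$. Divide the classes $G_0,G_1,\dots$ from the proof of Proposition~\ref{prop:strongtw} into consecutive runs of $M$ classes. By \eqref{eq:dyadic}, for some residue modulo $M$, the runs whose index has that residue contribute at most $4/M$ to $\sum_j2^{-j}\nu_j$. For the classes in these runs, use the solutions from that proof. Together they have $\eta(D)\le4/M$ and $|\lambda|\le4/M$.

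The remaining classes form maximal consecutive bands $F_0,F_1,\dots$. The quotas of $F_l$ lie in an interval $[\theta_l,\Theta_l]$ with
\[
\Theta_l/\theta_l\le2^{M^2}\qquad\text{and}\qquad\Theta_{l+1}\le2^{-M}\theta_l.
\]
For each band, take a selection that attains $\val(F_l)$. The union of these is a selection, so it is served by a weighting $\lambda^*$ of total $1$. Define $\lambda_l(t)=\min\{\lambda^*(t),\Theta_l\}$ if $\lambda^*(t)\ge\theta_l$, and $\lambda_l(t)=0$ otherwise. Then $\lambda_l$ serves the selection of $F_l$.

Fix a node $t$. If $l$ is the first index with $\lambda_l(t)>0$, then $\lambda_{l+i}(t)\le2^{-Mi}\lambda^*(t)$ for all $i\ge0$. Summing over the bands and the nodes gives
\[
\sum_l\val(F_l)\le\sum_l|\lambda_l|\le\frac{1}{1-2^{-M}}.
\]
Apply Lemma~\ref{lem:band} to each band with parameters $1/M$ and $2^{M^2}$, and combine all the solutions. We obtain a solution for $G$ with
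\[
|\lambda|\le\frac4M+\frac{1+2/M}{1-2^{-M}},\qquad\eta(D)\le\frac4M+2C_0\big(1/M,2^{M^2}\big).
\]
For large $M$ the first bound is at most $1+\varepsilon$. Now \eqref{eq:convert} completes the proof. \qed

\section{Proof of Proposition~\ref{prop:sharpm}}\label{app:sharpm}
Fix $\delta\in(0,1/4)$ and let $m$ be large in terms of $\delta$. Put
\[
\ell=\ln m,\qquad\theta=\delta/\ell,\qquad K=\lfloor1/\theta\rfloor,\qquad\varepsilon=m^{-1+\delta}.
\]
The \emph{level} of group $q$ is $j_q=\lfloor\eta_q/\theta\rfloor\le K$. A \emph{pattern} is a vector $s\in\mathbb{Z}_{\ge0}^A$ with $|s|\le K$. There are at most $(m+1)^K$ patterns. A pattern \emph{satisfies} the claim $(q,U)$ if $s_a\ge j_q$ for some $a\in U$. Every selection is satisfied by some pattern, namely $s_a=\lfloor p_a/\theta\rfloor$ for a lottery $p$ that honors it.

\emph{Step 1: setting aside a few groups.} We use an elimination argument of the kind familiar from online learning \cite{littlestone88}. Start with the set $\mathcal S$ of all patterns. While some claim of an unmarked group is violated by at least an $\varepsilon$ fraction of $\mathcal S$, mark that group and delete the violating patterns. The claims used form a selection, so $\mathcal S$ never becomes empty. Hence the number of marked groups is at most
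\[
K\ln(m+1)/\varepsilon=o(m/\ell).
\]
Set $b_q=1$ for the marked groups and $b_q=0$ for the others.

For a pattern $s$, let $X_j(s)=\{a:s_a\ge j\}$. The \emph{shape} of $s$ is the sequence $(|X_j(s)|)_{j=1}^K$, which is a partition of an integer at most $K$. By the standard bound on the partition function, there are $e^{O(\sqrt K)}\le m^\delta$ shapes. Let $(t_j)$ be the most frequent shape in $\mathcal S$, and draw $s$ uniformly from the patterns of that shape in $\mathcal S$. Each claim of an unmarked group is violated by $s$ with probability less than $\varepsilon':=m^{-1+2\delta}$.

Call $X\subseteq A$ \emph{$j$-good} if $\Pr_s[X_j(s)\subseteq X]\ge\varepsilon'$. Supersets of $j$-good sets are $j$-good, and $A$ is $j$-good. A $j$-good set meets $U$ for every claim $(q,U)$ of an unmarked group of level $j\ge1$. Otherwise that claim would be violated with probability at least $\varepsilon'$.

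\emph{Step 2: finding small good sets.} Put $\beta=\ln(1/(2\varepsilon'))=(1-2\delta)\ell-\ln2$. Let $x_j=e^{-\beta/t_j}$ if $t_j>0$, and $x_j=0$ otherwise. The numbers $x_j$ are nonincreasing in $j$. Since $e^{-u}\le1/(eu)$ for $u>0$, we have
\begin{equation}\label{eq:xj}
\theta\sum_{j=1}^Kx_j\le\frac{\theta}{e\beta}\sum_{j=1}^Kt_j\le\frac{1}{e\beta}.
\end{equation}
Draw independent uniform variables $\xi_a\in[0,1]$, and let $Y_j=\{a:\xi_a<x_j\}$. These sets are nested. If $t_j=0$, every set is $j$-good. Otherwise
\[
\E_\xi\Pr_s[X_j(s)\subseteq Y_j]=x_j^{t_j}=2\varepsilon'.
\]
In either case, $Y_j$ is $j$-good with probability at least $\varepsilon'\ge1/m$.

Let $E_j$ be a smallest set such that $Y_j\cup E_j$ is $j$-good. Changing one variable $\xi_a$ changes $|E_j|$ by at most $1$. The bounded differences inequality \cite{mcdiarmid89} states that such a function of $m$ independent variables falls at least $u$ below its mean with probability at most $e^{-2u^2/m}$. Taking $u=\E|E_j|$ gives
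\[
\frac1m\le\Pr[E_j=\emptyset]\le e^{-2(\E|E_j|)^2/m},\qquad\text{so}\qquad\E|E_j|\le\sqrt{m\ell/2}.
\]

\emph{Step 3: the cover.} Define
\[
\mu_a=\theta+\theta\,|\{j\in[K]:a\in Y_j\}|+|\{j\in[K]:a\in E_j\}|.
\]
Consider a claim $(q,U)$ of an unmarked group of level $j$, so that $\eta_q<(j+1)\theta$. If $j=0$, every alternative has weight at least $\eta_q$. If $j\ge1$, then $U$ contains some $a\in Y_j\cup E_j$. If $a\in Y_j$, nesting gives $\mu_a\ge(j+1)\theta$. If $a\in E_j$, then $\mu_a\ge1$. Thus $(\mu,b)$ is a strong cover for every value of $\xi$.

By \eqref{eq:xj}, its expected cost is at most
\[
\theta m+\frac{m}{e\beta}+K\sqrt{m\ell/2}+o(m/\ell)=\Big(\delta+\frac{1}{e(1-2\delta)}+o(1)\Big)\frac{m}{\ln m}.
\]
Some value of $\xi$ achieves this bound. Since $\delta$ was arbitrary, the proposition follows. \qed

\end{document}
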